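# Turning Long-Context Trajectories into Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear autoregressions can often be learned at the *i.i.d.* rate even when they mix slowly, but this is proved for one estimator and one loss at a time. We ask whether the trajectories themselves can be converted into independent data, when the noise is Gaussian with known variance. For every first-order system of bounded operator norm in dimension $d$, stable or not, a polynomial-time randomized map turns one trajectory of length $T\gtrsim d\ln d$ into $\Omega(T)$ *i.i.d.* regression samples, up to a small error in total variation. This follows from a theorem for context length $p$: without any mixing assumption, the coefficients of the inverse spectral density can be produced in independent Gaussian noise at the parametric level. For the lag matrices of a long-context system, we show that *(i)* the same conversion is possible after a burn-in proportional to the memory of the system, and *(ii)* a dependence on the memory is unavoidable, in contrast with the first-order case.

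## 1 Introduction

A long-context linear system generates states $x_t\in\mathbb R^d$ through the recursion

$$x_t=\sum_{k=1}^pA_kx_{t-k}+\xi_t .\tag{1}$$

The task is to learn $\boldsymbol A=(A_1,\dots,A_p)$ from $N$ trajectories of length $T$. Simchowitz et al. (2018) found that, for $p=1$, slow mixing does not hurt least squares. Yüksel, Even and Flammarion (2025) took up the case $p>1$. They interpret their Frobenius-norm bounds as saying that the effective sample size is the number of tokens $NT$, whatever the context length and the mixing time.

This interpretation promises much more than a Frobenius bound gives. If $NT$ tokens were worth $NT$ independent samples, every method for independent regression would have a counterpart for trajectories. We would have confidence intervals for single coefficients, fast low-rank and sparse estimators, and estimators of the first few lags that do not pay for the others. Yüksel et al. leave open both efficient low-rank estimation and the learning of a short context under marginal stability.

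We study the literal form of the claim: can an algorithm that does not know $\boldsymbol A$ transform the trajectories into about $NT$ independent samples? Subsampling does not achieve this. It loses a factor of the mixing time, and it is unavailable at a unit root. We obtain three results.

**(i)** For any context length, and with no mixing assumption, the trajectories can be converted into an observation of the *two-sided coefficients* of the system in *i.i.d.* Gaussian noise of variance $O(1/NT)$. When $p=1$, one of these coefficients is $-A_1$. Hence a single trajectory of any bounded first-order system is worth a constant fraction of its length in independent samples. This includes unit roots, large Jordan blocks and explosive systems on which least squares is inconsistent.

**(ii)** For $p>1$, the lag matrices themselves can be produced in such noise once $NT$ exceeds $d$ times the memory of the system, up to logarithms. The noise level does not depend on the memory.

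**(iii)** Some dependence on the memory is necessary. For strictly stable systems of order $8$, slow mixing makes the parametric rate for a single coefficient unattainable. For explosive systems of order $2$, even consistency can be impossible.

Thus the strongest form of learning without mixing is true for first-order systems and false for the lag matrices of long-context systems.

## 2 Related works

Finite-sample bounds for least squares with $p=1$ are due to Simchowitz et al. (2018) and Sarkar and Rakhlin (2019), among others. Ziemann (2022) and Yüksel et al. (2025) treat higher orders. Tu et al. (2024) recover *i.i.d.* rates when the number of trajectories exceeds the dimension of the regressors, which here is $pd$. Ziemann and Tu (2022) confine the effect of mixing to a burn-in. Zhou and Tu (2026) give instance-optimal first-order bounds for stable systems or many trajectories. These works bound the size of an estimation error. That error is not Gaussian at unit roots (Chan and Wei, 1988), and it need not vanish for explosive systems (Phillips and Magdalinos, 2013).

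Comparing statistical models through randomized maps goes back to Blackwell and Le Cam (1964). For time series, Grama and Neumann (2006), Golubev et al. (2010) and Butucea et al. (2024) prove asymptotic equivalence with regression or white noise. Their processes are scalar, and either mixing or of bounded spectral density. We give up a constant factor in sample size. In return, we allow arbitrary roots and a dimension almost as large as the sample size.

In that regime the central limit theorem is of no help, since a Wishart matrix is close to Gaussian only with $n\gg d^3$ samples (Bubeck et al., 2016). Bresler and Harbuzova (2025) pass this barrier for independent samples with a sparse spiked covariance. Their work is the closest in spirit to our Proposition C.1. To our knowledge, no conversion of this kind was known for a trajectory that does not mix.

We borrow several devices:

- conditioning on separators (Besag, 1974) and on a noisy copy of the data (Leiner et al., 2025);
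- the comparison of linear normal experiments (Hansen and Torgersen, 1974);
- band-limited tapers (Thomson, 1982);
- predictable debiasing weights (Deshpande et al., 2018, 2023) and fixing the information of a martingale in advance (Lai and Siegmund, 1983);
- for the lower bounds, Blaschke factors (Lippi and Reichlin, 1994) and hidden directions in regression with unknown design covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

## 3 Problem setting

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $Z$ and $G$ denote matrices with independent $\mathcal N(0,1)$ entries. The constants $C,c>0$ are universal and may change between occurrences. Throughout, $0<\delta<e^{-1}$.

### 3.1 Data generation process

We observe $N$ independent copies of $(x_1,\dots,x_T)$ from (1), with $x_t=0$ for $t\le0$. The noise is Gaussian with known variance, normalized so that the $\xi_t$ are *i.i.d.* $\mathcal N(0,I_d)$.

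Let $M_{\boldsymbol A}\in\mathbb R^{Td\times Td}$ have block $(s,t)$ equal to $A_{s-t}$ if $1\le s-t\le p$, and zero otherwise. A trajectory equals $L\xi$, where $L=(I-M_{\boldsymbol A})^{-1}$ has blocks $L_{s-t}$. Let $\kappa$ be the condition number of $L$. Since $\det L=1$, we have $\|L\|\le\kappa$. We use the boundedness condition of Yüksel et al. (2025).

**Assumption 3.1.** A number $D\ge1$ with $\|M_{\boldsymbol A}\|\le D$ is known.

For $p=1$ this says $\|A_1\|\le D$. It does not imply stability.

**Definition 3.1.** An integer $\tau\ge p$ is a *memory bound* if $\sum_{\tau\le j<T}\|L_j\|\le(DNT)^{-2}$.

The value $\tau=T$ is a memory bound for every system. If $\|L_j\|$ decays like $\rho^j$, one can take $\tau$ of order $p+1/(1-\rho)$, up to logarithms.

### 3.2 Two-sided coefficients

Set $P_0=I$, $P_k=-A_k$ and $P(z)=\sum_kP_kz^k$. Define

$$B_k=\sum_{j=0}^{p-k}P_j^\top P_{j+k},\qquad B_{-k}=B_k^\top\quad(0\le k\le p),\qquad \boldsymbol B=(B_0,\dots,B_p),$$

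and $B_k=0$ for $|k|>p$. These are the Fourier coefficients of $P^*P$, which for a stable system is the inverse spectral density. They describe the law of a state given both its past and its future. Note that $B_p=-A_p$.

A trajectory has precision matrix $\Omega=(I-M_{\boldsymbol A})^\top(I-M_{\boldsymbol A})$. Multiplying out gives

$$\Omega\preceq(1+D)^2I,\qquad \Omega^{(s,t)}=B_{s-t}\quad\text{whenever }\min(s,t)\le T-p.\tag{2}$$

### 3.3 Simulation

**Definition 3.2.** The data *$\delta$-simulate* a random object $Y_{\boldsymbol A}$ if there is a randomized map of the data, not depending on $\boldsymbol A$, whose output is within $\delta$ of $Y_{\boldsymbol A}$ in total variation for every admissible $\boldsymbol A$.

Any procedure designed for $Y_{\boldsymbol A}$ can then be run on the data, with failure probability larger by at most $\delta$. All our maps use polynomially many arithmetic operations, standard matrix factorizations and Gaussian draws.

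Our targets have the form $\boldsymbol A+sZ$, which yields independent regression data.

**Proposition 3.1.** Let $n=\lfloor1/(9s^2)\rfloor\ge pd+2\ln(1/\delta)$. Then $Y=\boldsymbol A+sZ$ $\delta$-simulates $n$ independent pairs $(u_i,\boldsymbol Au_i+\xi_i)$, with $u_i$ and $\xi_i$ independent standard Gaussian vectors.

*Proof.* Draw $U=(u_1,\dots,u_n)$. With probability $1-\delta$ we have $\|U\|\le3\sqrt n\le1/s$, by Fact B.1. Given such a $U$, the matrix $YU+G(I-s^2U^\top U)^{1/2}$ equals $\boldsymbol AU$ plus standard Gaussian noise. ∎

## 4 From trajectories to independent data

**Theorem 4.1.** Let Assumption 3.1 hold, together with one of the following conditions:

**(i)** $T\ge3p$ and $NT\ge Cp^2d\ln(NT/\delta)$;

**(ii)** $T\ge9\ell p$ and $NT\ge Cpd\,\ell^3$, for a known integer $\ell\ge C\ln(D\kappa NT/\delta)$.

Then the trajectories $\delta$-simulate

$$\boldsymbol B+\frac{CD^2}{\sqrt{NT}}\,Z .$$

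The noise level contains no logarithm and does not depend on $p$, $d$, $\kappa$ or the mixing time. Condition (i) puts no restriction on the roots of the system. Condition (ii) is linear in the context length. It involves $\kappa$ only through a logarithm, so it covers marginally stable systems with polynomial growth.

**First-order systems.** Taking $p=1$ in condition (i) and using $B_1=-A_1$ gives the following.

**Theorem 4.2.** Let $p=1$, $T\ge3$ and $NT\ge Cd\ln(NT/\delta)$. Uniformly over all matrices with $\|A_1\|\le D$, the trajectories $\delta$-simulate

$$A_1+\frac{CD^2}{\sqrt{NT}}\,Z .$$

By Proposition 3.1, one trajectory of length $T\ge CD^4d\ln(T/\delta)$ yields $cT/D^4$ independent samples.

The order $1/\sqrt{NT}$ cannot be improved. The systems $A_1=0$ and $A_1=he_1e_2^\top$ give laws at Kullback–Leibler divergence $N(T-1)h^2/2$, and no map of the data increases this divergence.

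**Lag matrices for long contexts.** For $p>1$, we can simulate $\boldsymbol A$ itself after a burn-in.

**Theorem 4.3.** Let Assumption 3.1 hold, let $T\ge2p$, and let $\tau$ be a known memory bound. If $NT\ge C\tau d\ln^5(NT/\delta)$, the trajectories $\delta$-simulate

$$\boldsymbol A+\frac{CD}{\sqrt{NT}}\,Z .$$

Subsampling would keep $NT/\tau$ samples, whereas this keeps order $NT/D^2$. With $\tau=T$, the theorem applies to every bounded system once $N\ge Cd\ln^5(NT/\delta)$.

Structured estimation now reduces to denoising.

**Corollary 4.1.** In the setting of Theorem 4.2 or 4.3, let $s$ be the stated noise level. Each of the following is achieved in polynomial time with probability $1-2\delta$.

**(a)** If $A_1,\dots,A_{p'}$ have rank at most $r$ for some $p'\le p$, then $\sum_{k\le p'}\|\hat A_k-A_k\|_F^2\le Cs^2p'r\,(d+\ln(p'/\delta))$.

**(b)** If $\boldsymbol A$ has at most $q$ nonzero entries, then $\|\hat{\boldsymbol A}-\boldsymbol A\|_F^2\le Cs^2q\ln(pd/\delta)$.

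**(c)** For any fixed $U$ with $\|U\|_F=1$, we have $|\langle U,\hat{\boldsymbol A}-\boldsymbol A\rangle|\le s\sqrt{2\ln(2/\delta)}$.

*Proof.* For (a), truncate the singular value decomposition of $A_k+sZ_k$ at rank $r$. The error has rank at most $2r$ and operator norm at most $2s\|Z_k\|$, and Fact B.1 applies. For (b), threshold the entries at $s\sqrt{2\ln(2pd^2/\delta)}$. Part (c) is the Gaussian tail bound. ∎

**Mixing matters for long contexts.** The last theorem shows that Theorem 4.2 does not extend to the lag matrices of higher-order systems.

**Theorem 4.4.**

**(i)** Let $p=2$ and $D=2$. For all $N$ and $T$, every estimator satisfies
$$\sup_{\boldsymbol A}\mathbb E\|\hat A_1-A_1\|_F^2\ge d-2N-1 .$$

**(ii)** Let $p=8$, $D=513$, $N=1$ and $T\ge d\ge C$. Consider the strictly stable systems that satisfy Assumption 3.1, have $\kappa\le CT^4$, and have a memory bound $\tau\le CTd^{-2/3}\ln T$. For every estimator $\hat a$, one of these systems satisfies
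$$\mathbb P\Big(|\hat a-(A_1)_{11}|\ge c\,\frac{d^{2/3}}{T}\Big)\ge\frac13 .$$

Here strictly stable means that $P(z)$ is invertible for $|z|\le1$. For $T=d^\beta$ with $1<\beta<4/3$, the error in (ii) exceeds $T^{-1/2}$ by a power of $T$. With the same $d$ and $T$, the rate $T^{-1/2}$ holds for all bounded first-order systems by Theorem 4.2. It also holds for all bounded systems of order $8$ with polylogarithmic memory, by Theorem 4.3.

## 5 Discussion

**Why first order is special.** By (2), the precision matrix depends on $\boldsymbol A$ only through $\boldsymbol B$, except over the last $p$ time steps. Theorem 4.1 shows that $\boldsymbol B$ is accessible regardless of mixing. For $p=1$, the lag matrix is a linear function of $\boldsymbol B$. For $p>1$, recovering it is a spectral factorization. This factorization is not unique when explosive roots are allowed, and it is not smooth near unit roots. The two parts of Theorem 4.4 exploit these two defects.

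**Misspecification.** Fitting too few lags by least squares does not in general recover the first lag matrices. For the scalar system $A_1=A_2=1/4$, a one-lag fit converges to the lag-one autocorrelation $1/3$. The misspecification theorem of Yüksel et al. (2025) therefore needs a bias term. Corollary 4.1(a) attains its rate $p'rd/(NT)$ in polynomial time, by simulating with the full context and truncating afterwards. With $\tilde O(d)$ trajectories, this requires no stability.

**Testing the context length.** If the true order is $p_0\le p$, then $B_{p_0}=-A_{p_0}$ and $B_k=0$ for $k>p_0$. Theorem 4.1 thus gives chi-square tests of the context length whose level is correct up to $\delta$, in finite samples and in the presence of unit roots.

**Limitations.** Our proofs use Gaussian noise of known variance, and the constants are not optimized. The conversions guarantee the *i.i.d.* rate. They do not preserve the faster rates that unit or explosive roots allow in some directions.

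## 6 Conclusion

A trajectory of a bounded first-order system can be turned into independent data at a constant-factor cost, with no condition on mixing or stability. For long contexts, the two-sided coefficients can still be simulated without mixing, while the lag matrices require a burn-in that depends on the memory.

Three questions remain. Our bounds place that burn-in between $\tau d^{2/3}$ and $\tau d$, up to logarithms, and the lower bound applies only for $T\ll d^{4/3}$. What is its exact order? Can the dependence on $\ln\kappa$ in Theorem 4.1(ii) be removed? Does a similar conversion exist for non-Gaussian noise?

## Organization of the Appendix

- Appendix A outlines the proof of Theorem 4.1.
- Appendix B collects preliminary tools.
- Appendix C proves Theorem 4.1, and hence Theorem 4.2.
- Appendix D proves Theorem 4.3.
- Appendix E proves Theorem 4.4.

## A Sketch of proof

The covariance of a trajectory can be enormous, but by (2) its precision is bounded and banded. We cut the trajectory into separated blocks. We then condition on the separators and on a noisy copy of each block. The blocks become independent, and their common precision $S$ becomes $I+S$, which is well conditioned. After projecting out the separators, we are left with a fixed-design regression

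$$X=KY+K^{1/2}Z,\qquad K=(I+S)^{-1}.$$

This regression can answer adaptive queries $v\mapsto Kv+K^{1/2}\zeta$. We use the queries to evaluate $K^{-1}=\sum_j(I-K)^j$ by Horner's rule. The accumulated noise has an unknown covariance, but that covariance is a *known function* of $K$. We therefore feed artificial noise through the same recursion, with coefficients chosen to make the total covariance a multiple of the identity. The result is $S$ in white noise.

Blocks have dimension of order $pd$, so this needs about $pd$ blocks, or $p^2d$ tokens. To save a factor $p$, we split each block into $2p$ frequency bands of dimension $\tilde O(d)$ and treat the bands separately.

## B Preliminary tools

**Fact B.1** (Davidson and Szarek, 2001). A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For $Z\in\mathbb R^{k\times n}$ with $k\le n$, each of the bounds $\|Z\|\le\sqrt n+\sqrt k+t$ and $\sigma_{\min}(Z)\ge\sqrt n-\sqrt k-t$ fails with probability at most $e^{-t^2/2}$.

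**Fact B.2** (see Devroye et al., 2018). If $\Sigma_1,\Sigma_2\succeq\sigma^2I$, then
$$\mathrm{TV}\big(\mathcal N(\mu_1,\Sigma_1),\mathcal N(\mu_2,\Sigma_2)\big)\le C\|\mu_1-\mu_2\|/\sigma+C\|\Sigma_1-\Sigma_2\|_F/\sigma^2 .$$

**Fact B.3** (matrix Chernoff; Tropp, 2012). Let $V_1,\dots,V_n$ be independent $k\times k$ matrices with $0\preceq V_i\preceq RI$ and $0.9I\preceq\mathbb EV_i\preceq I$. Then $\frac n2I\preceq\sum_iV_i\preceq2nI$ with probability at least $1-2ke^{-cn/R}$.

**Lemma B.1** (variance completion). Let $(\xi_t)$ be a finite adapted sequence, with $\xi_t$ standard Gaussian and independent of the past. Let $w_t$ be predictable vectors with $Q=\sum_tw_tw_t^\top\preceq\sigma^2I$ almost surely. If $G$ is independent of these, then $\sum_t\xi_tw_t^\top+G(\sigma^2I-Q)^{1/2}$ has the law of $\sigma Z$.

*Proof.* Fix a matrix $U$. The partial products of $\exp(i\xi_t^\top Uw_t+\|Uw_t\|^2/2)$ form a bounded martingale with mean one. After integrating out $G$, the characteristic function at $U$ is therefore $\exp(-\sigma^2\|U\|_F^2/2)$. ∎

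## C Proof of Theorem 4.1

### C.1 From a regression to white noise

**Lemma C.1** (adaptive queries). Let $Y\in\mathbb R^{k\times n}$ be known and let $X=KY+K^{1/2}Z$, with $K\succeq0$ unknown. From $X$ one can answer up to $n-k$ adaptively chosen queries $v_i\in\mathbb R^k$, as long as $\sum_iv_iv_i^\top\preceq YY^\top$. The answers are $Kv_i+K^{1/2}\zeta_i$, where $\zeta_i$ is standard Gaussian and independent of the past.

*Proof.* Suppose that $vv^\top\preceq YY^\top$ and that $Y$ has more than $k$ columns. The minimum-norm solution of $Yw=v$ has norm at most one. Adding a vector from $\ker Y$ makes it a unit vector $w$. Let $W$ be an orthonormal basis of $w^\perp$.

Answer $Xw=Kv+K^{1/2}Zw$, and replace $(Y,X)$ by $(YW,XW)$. The new noise $ZW$ is standard Gaussian and independent of $Zw$, and $YW(YW)^\top=YY^\top-vv^\top$. The claim follows by induction, conditionally on the past. ∎

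**Proposition C.1.** Let $0\preceq S\preceq I_k/3$ and $K=(I+S)^{-1}$. Let $Y\in\mathbb R^{k\times n}$ be known, with $YY^\top\succeq\frac n2I$ and $n\ge Ck\ln(n/\delta)$. Then $X=KY+K^{1/2}Z$ $\delta$-simulates $S+CZ'/\sqrt n$, where $Z'$ is a $k\times k$ standard Gaussian matrix.

*Proof.* Put $E=I-K$. Then $0\preceq E\preceq I/4$ and $\sum_{j\ge0}E^j=I+S$.

**Choice of coefficients.** For $j\ge1$ let $\theta_j=2^j/j$, and define

$$\nu(z)=(1-z)\sum_{j\ge1}\theta_j^2z^{2j-2},\qquad a(z)=\sqrt{16-\nu(z)}=\sum_{j\ge0}a_jz^j .$$

We have $\nu(w/2)=4(1-w/2)\sum_jw^{2j-2}/j^2$, so $|\nu|\le\pi^2$ on the disc $|z|<1/2$. On that disc, $a$ is analytic with real coefficients, $|a|\ge2$, and $|a'|\le|\nu'|/4$.

The Taylor coefficients of $w\mapsto\nu(w/2)$ are $O(j^{-2})$, so its derivative has square-summable coefficients. By Parseval's identity on circles $|w|=r\uparrow1$, the same is true of the derivative of $a(w/2)$. Its coefficients are $j2^{-j}a_j=a_j/\theta_j$, so

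$$\sum_{j\ge1}(a_j/\theta_j)^2\le C .\tag{3}$$

**The recursion.** Let $s=C_1/\sqrt n$ and $J=\lceil C_2\ln(n/\delta)\rceil$, with $C_1,C_2$ large constants. Suppose for now that every query is answered. Draw $G\in\mathbb R^{k\times k}$ and set $H_J=I+sa_JG$.

For $j=J,\dots,1$, submit the $k$ columns of $H_j/(s\theta_j)$. The answers form a matrix $R_j=KH_j/(s\theta_j)+K^{1/2}Z_j$. Set

$$H_{j-1}=I+sa_{j-1}G+H_j-s\theta_jR_j=I+sa_{j-1}G+EH_j-s\theta_jK^{1/2}Z_j .\tag{4}$$

Unrolling the recursion gives

$$H_0=\sum_{j=0}^JE^j+s\sum_{j=0}^Ja_jE^jG-s\sum_{j=1}^J\theta_jE^{j-1}K^{1/2}Z_j .$$

The matrices $G,Z_1,\dots,Z_J$ are independent. Hence $H_0$ is Gaussian with independent columns, each of covariance

$$s^2\Big[\Big(\sum_{j\le J}a_jE^j\Big)^2+(I-E)\sum_{j\le J}\theta_j^2E^{2j-2}\Big].$$

Since $|a_j|\le C2^j$ and $\|E\|\le1/4$, the bracket is within $C2^{-J}$ of $a(E)^2+\nu(E)=16I$ in operator norm. The mean of $H_0$ is within $4^{-J}$ of $I+S$. By Fact B.2, the law of $H_0-I$ is within $C2^{-J}(k+\sqrt k/s)\le\delta/2$ of the law of $S+4sZ'$.

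**The query budget.** There are $Jk\le n-k$ queries. Let $h_j=\|H_j\|/(s\theta_j)$, with $h_{J+1}=0$ and $Z_{J+1}=0$. From (4) and $\theta_{j+1}\le2\theta_j$,

$$h_j\le\frac1{s\theta_j}+\frac{|a_j|}{\theta_j}\|G\|+2\|Z_{j+1}\|+\frac12h_{j+1}\qquad(1\le j\le J).$$

Taking $\ell^2$ norms in $j$ and using (3),

$$\Big(\sum_jh_j^2\Big)^{1/2}\le\frac Cs+C\Big(\|G\|^2+\sum_j\|Z_j\|^2\Big)^{1/2}.$$

The last square root is $1$-Lipschitz and has mean at most $C\sqrt{Jk}$. By Fact B.1 and the choice of constants, $\sum_jh_j^2\le n/2$ with probability $1-\delta/2$. On this event the queries satisfy $\sum_iv_iv_i^\top\preceq\frac n2I\preceq YY^\top$.

Now run the recursion using Lemma C.1, and stop with an arbitrary output if a query would exceed the budget. This run has the same law as the ideal one until it stops, so the two outputs are within $\delta/2$ in total variation. ∎

The next lemma supplies the lower bound on the design, however large or degenerate the data are.

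**Lemma C.2.** Let $U,R\in\mathbb R^{k\times n}$ be arbitrary random matrices, and let $Y=U+G$ with $G$ independent of $(U,R)$. Let $W\in\mathbb R^{n\times(n-k)}$ be a function of $R$ with orthonormal columns and $RW=0$. If $n\ge C(k+\ln(1/\delta))$, then $YW(YW)^\top\succeq\frac n2I$ with probability $1-\delta$.

*Proof.* Condition on $(U,R)$. Choose $W'$ with $n-2k$ orthonormal columns in $\operatorname{range}(W)\cap\ker U$. Then $YWW^\top Y^\top\succeq YW'W'^\top Y^\top=GW'(GW')^\top$. Apply Fact B.1 to $GW'$. ∎

### C.2 Proof under condition (i)

Multiply the data by $\sqrt\lambda$, where $\lambda=4(1+D)^2$. The precision becomes $\Omega/\lambda\preceq I/4$. Write $\tilde B_h=B_h/\lambda$, so that $\|\tilde B_h\|\le1/4$.

Cut each trajectory into $\lfloor T/(m+p)\rfloor$ *blocks* of $m$ consecutive times, each followed by $p$ separating times. Here $m\ge2p$ is specified below. The total number $n$ of blocks satisfies $nm\ge NT/3$.

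Let $u_i\in\mathbb R^{md}$ collect the states in block $i$. Let $r_i\in\mathbb R^{2pd}$ collect the $p$ states on each side of it, with zeros at times $t\le0$. By (2), the log-density of the data has the form

$$-\sum_{i=1}^n\Big(\tfrac12u_i^\top Su_i+u_i^\top S'r_i\Big)+(\text{terms not involving the blocks}).\tag{5}$$

The matrices $S$ and $S'$ are the same for all blocks. The matrix $S$ has blocks $\tilde B_{s-t}$ and satisfies $0\preceq S\preceq I/4$.

Take $m=2p$ and $k=2pd$. Let $U,R\in\mathbb R^{k\times n}$ have columns $u_i,r_i$, and draw $Y=U+G$. Condition on $Y$ and on all states outside the blocks. This adds $-\frac12\|Y-U\|_F^2$ to (5). Completing the square shows that, conditionally,

$$U=KY-KS'R+K^{1/2}Z,\qquad K=(I+S)^{-1}.$$

With $W$ as in Lemma C.2, we get $UW=K(YW)+K^{1/2}ZW$. The design $YW$ is fixed by the conditioning, and it satisfies the bound of Lemma C.2 with probability $1-\delta/2$.

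Condition (i) gives $n\ge Ck\ln(n/\delta)$. Proposition C.1, applied conditionally with error $\delta/2$, simulates $S+CZ'/\sqrt n$. This target does not depend on the conditioning variables, so the total error is at most $\delta$.

For each $0\le h\le p$, the $h$-th block subdiagonal of $S$ contains at least $p$ copies of $\tilde B_h$. Average $p$ of them and multiply by $\lambda$. This gives $\boldsymbol B$ in independent Gaussian noise of standard deviation $C\lambda/\sqrt{np}\le CD^2/\sqrt{NT}$. Adding independent noise brings it to exactly the stated level. ∎

### C.3 Proof under condition (ii)

Keep the rescaling and the decomposition (5), now with $m=8\ell p$.

**Frequency bands.** Number the times in a block by $t=1,\dots,m$. Let $\omega$ range over the odd multiples of $\pi/m$ in $(-\pi,\pi)$. The functions $e_\omega(t)=e^{i\omega t}/\sqrt m$ form an orthonormal basis of $\mathbb C^m$ and satisfy $e_\omega(t+m)=-e_\omega(t)$. Each positive frequency is uniquely of the form $\omega_b+\nu$, where

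$$\omega_b=\frac{\pi(2b-1)}{4p}\quad(1\le b\le2p),\qquad\nu\in\mathcal O=\Big\{\pm\frac{\pi(2j-1)}m:1\le j\le\ell\Big\}.$$

All offsets satisfy $|\nu|\le\pi/(4p)$. *Band $b$* is the span of the real and imaginary parts of the $e_{\omega_b+\nu}$, $\nu\in\mathcal O$. The bands are orthogonal, have dimension $4\ell$, and together span $\mathbb R^m$.

**Tapers.** The space $\{\alpha\in\mathbb R^{\mathcal O}:\sum_\nu\alpha_\nu\nu^q=0\text{ for }0\le q<\ell\}$ has dimension $\ell$ and is invariant under $\nu\mapsto-\nu$. Choose an orthonormal basis $\alpha^1,\dots,\alpha^\ell$ of it consisting of even and odd vectors. Set $\phi_{b,j}=\sum_\nu\alpha^j_\nu e_{\omega_b+\nu}$.

In this sum, the first $\ell$ terms of the Taylor expansion of $e^{i\nu t}$ cancel. Together with antiperiodicity, this gives

$$|\phi_{b,j}(t)|\le\frac{\sqrt{2\ell/m}}{\ell!}\qquad\text{if }|t|\le p\text{ or }|t-m|\le p.\tag{6}$$

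The $2\ell$ vectors $\sqrt2\operatorname{Re}\phi_{b,j}$ and $\sqrt2\operatorname{Im}\phi_{b,j}$ are orthonormal and lie in band $b$. Tensor them with $I_d$ to form $\Phi_b\in\mathbb R^{md\times k}$, where now $k=2\ell d$. Form $\Psi_b\in\mathbb R^{md\times k}$ in the same way from an orthonormal basis of their complement in the band. Put $\Phi=(\Phi_b)_b$ and $\Psi=(\Psi_b)_b$, so that $(\Phi,\Psi)$ is an orthogonal matrix.

**Decoupling the bands.** Define $S^\circ$ by $(S^\circ f)(t)=\sum_h\tilde B_hf(t-h)$, with $f$ extended antiperiodically. On $e_\omega\otimes\mathbb C^d$ it acts as

$$\sum_h\tilde B_he^{-ih\omega}=P(e^{-i\omega})^*P(e^{-i\omega})/\lambda .$$

So $S^\circ$ is positive semidefinite and preserves each band.

The matrices $S-S^\circ$ and $S'$ have norm at most $p$. Their rows vanish except at the first and last $p$ times of the block. By (6), the corresponding rows of $\Phi$ form a matrix of norm at most $\sqrt m/\ell!$. Therefore

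$$\|\Phi^\top(S-S^\circ)\|\le\varepsilon,\qquad\|\Phi^\top S'\|\le\varepsilon,\qquad\varepsilon:=p\sqrt m/\ell! .\tag{7}$$

By the choice of $\ell$ we have $\varepsilon\le1/12$. Hence $S_b=\Phi_b^\top S^\circ\Phi_b$ satisfies $0\preceq S_b\preceq I/3$.

Write $u_i=\Phi v_i+\Psi v_i'$, and draw $y_i=v_i+g_i$ with $g_i$ standard Gaussian. Let $\mathcal F$ be generated by all $y_i$, all $v_i'$ and the states outside the blocks. By (5), given $\mathcal F$ the $v_i$ are independent Gaussian vectors with covariance $\Sigma=(I+\Phi^\top S\Phi)^{-1}$ and means

$$\Sigma\,(y_i-\Phi^\top S\Psi v_i'-\Phi^\top S'r_i).$$

Consider the ideal model that keeps the law of the variables generating $\mathcal F$, but replaces $(S,S')$ by $(S^\circ,0)$ in this conditional law. By (7), the covariance changes by at most $\varepsilon$ in operator norm. The $i$-th mean changes by at most $C\varepsilon(\|y_i\|+\|v_i'\|+\|r_i\|)$.

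The rescaled data have total second moment at most $\lambda\kappa^2NTd$. Fact B.2 therefore bounds the distance between the two models by $C\varepsilon D\kappa\sqrt{NTd}$. This is at most $\delta/2$, by the choice of $\ell$ and because $d\le NT$.

In the ideal model, the bands are independent given $\mathcal F$. Let $V_b,V_b',Y_b\in\mathbb R^{k\times n}$ collect the band-$b$ coordinates of $v_i,v_i',y_i$. Then

$$V_b=K_bY_b-K_b\Phi_b^\top S^\circ\Psi_bV_b'+K_b^{1/2}Z_b,\qquad K_b=(I+S_b)^{-1}.$$

Remove the middle term using Lemma C.2 with $R=V_b'$. The event in that lemma is $\mathcal F$-measurable, so it has the same probability in both models. Condition (ii) gives $n\ge Cd\ell^2$, which allows us to apply Lemma C.2 and Proposition C.1 in each band with error $\delta/(8p)$. With total error $\delta$, we obtain independent observations

$$S_b+CZ_b'/\sqrt n,\qquad1\le b\le2p.\tag{8}$$

**Recovering the coefficients.** The map $(\tilde B_h)_h\mapsto(S_b)_b$ is known and linear. We bound it from below on an arbitrary input $(\Delta_h)_{|h|\le p}$ with $\Delta_{-h}=\Delta_h^\top$. Express $S_b(\Delta)$ in the orthonormal basis $\phi_{b,j},\overline{\phi_{b,j}}$. Its diagonal $d\times d$ blocks are

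$$\sum_h\chi_j(h)\Delta_he^{\mp ih\omega_b},\qquad\chi_j(h)=\sum_\nu(\alpha_\nu^j)^2\cos(h\nu)\ge\frac1{\sqrt2},$$

where we used the parity of $\alpha^j$. The $4p$ points $\pm\omega_b$ are equally spaced on the circle, and $4p>2p$. The discrete Parseval identity gives

$$\sum_b\|S_b(\Delta)\|_F^2\ge\sum_{j=1}^\ell4p\sum_h\chi_j(h)^2\|\Delta_h\|_F^2\ge\frac m4\sum_h\|\Delta_h\|_F^2 .$$

Least squares applied to (8) thus returns $\boldsymbol B/\lambda$ plus centered Gaussian noise, whose covariance is known and at most $\frac C{nm}I\preceq\frac C{NT}I$. Add independent Gaussian noise to make it isotropic, and multiply by $\lambda$. ∎

## D Proof of Theorem 4.3

In this appendix, $\ell=\ln(NT/\delta)$, $m=\min(T,4\tau)$, and $X_t\in\mathbb R^{pd}$ stacks $x_{t-1},\dots,x_{t-p}$. Cut the trajectories into $n=N\lfloor T/m\rfloor\ge NT/(2m)$ consecutive segments of length $m$. Within a segment, call the times $m/2<t\le m$ *active*.

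Order the data by trajectory and then by time. Let $J=\lceil C\ell\rceil$, and form consecutive batches $j=0,\dots,J$ of $n_j=\lfloor n/(2(j+1)^2)\rfloor$ segments. By assumption, $n_j\ge Cd\ell^3$ for every $j$. Let $V_j$ be the sum of $X_tX_t^\top$ over the active times of batch $j$.

### D.1 Lower and upper isometries

**Lemma D.1.** There is a deterministic matrix $\Gamma\succeq\frac m{2(1+D)^2}I$ such that, with probability $1-\delta/2$, the following hold. For all $j$, $\frac14n_j\Gamma\preceq V_j\preceq4n_j\Gamma$. In every segment, $\sum_t\|\xi_t\|^2\le NT$.

*Proof.* In each segment, let $\bar X_t$ be the regressors of the system restarted from zero and driven by that segment's noise. The restarted segments are *i.i.d.* Define $\Gamma=\mathbb E\sum_{t>m/2}\bar X_t\bar X_t^\top$. For $t>m/2\ge p$, the covariance of $\bar X_t$ is a principal submatrix of $LL^\top\succeq(1+D)^{-2}I$. This gives the lower bound on $\Gamma$.

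Let $\mathcal E$ be the event that, in a given segment,

$$\sup_\omega\Big\|\sum_{t\le u}\xi_te^{it\omega}\Big\|^2\le Cu(d+\ell)\qquad\text{for all }u\le m.\tag{9}$$

By Bernstein's inequality for trigonometric polynomials, the supremum of the norm is at most twice its maximum over $8u$ equally spaced points. Fact B.1 and a union bound give $\mathbb P(\mathcal E^c)\le\delta/(300NT)$. On $\mathcal E$, Parseval's identity gives $\sum_t\|\xi_t\|^2\le Cm(d+\ell)\le NT$.

Fix $v$ and write $v^\top\bar X_t=\sum_{1\le j<t}\beta_j^\top\xi_{t-j}$, where the $\beta_j$ do not depend on $t$. The variance of this sum increases with $t$, so

$$\sum_{j<m}(m-j)\|\beta_j\|^2=\mathbb E\sum_{t\le m}(v^\top\bar X_t)^2\le2v^\top\Gamma v .$$

Group the indices $j$ according to $u/2<m-j\le u$, for $u=1,2,4,\dots$. Each group involves only the $\xi_t$ with $t\le\min(u,m)$. By Parseval's identity and (9), its contribution to the sequence $(v^\top\bar X_t)_{t\le m}$ has squared norm at most $C(d+\ell)\sum_{j\in\text{group}}(m-j)\|\beta_j\|^2$. There are $O(\ell)$ groups. So on $\mathcal E$,

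$$\bar V:=\Gamma^{-1/2}\sum_{t>m/2}\bar X_t\bar X_t^\top\,\Gamma^{-1/2}\preceq Cd\ell^2I .$$

For a unit vector $v$, the variable $v^\top\bar Vv$ is a nonnegative Gaussian quadratic form with mean one, so its second moment is at most $3$. Cauchy–Schwarz gives $0.9I\preceq\mathbb E[\bar V\mathbf 1_{\mathcal E}]\preceq I$. Apply Fact B.3 to the matrices $\bar V\mathbf 1_{\mathcal E}$ of each batch. With probability $1-\delta/2$, all the events $\mathcal E$ hold and the restarted Gram matrix of every batch lies between $\frac12n_j\Gamma$ and $2n_j\Gamma$.

If $m=T$, then $\bar X_t=X_t$. Otherwise $m=4\tau$, and at active times $X_t-\bar X_t$ involves only the $L_j$ with $j\ge\tau$. Hence $\|X_t-\bar X_t\|^2\le p(DNT)^{-4}NT\le(DNT)^{-2}$. Summed over batch $j$, this is at most $n_j\lambda_{\min}(\Gamma)/100$. The triangle inequality finishes the proof. ∎

### D.2 The simulation

Let $\hat{\boldsymbol A}_0$ be the least-squares estimate from the active times of batch $0$, and let $\hat\Gamma=V_0/n_0$. For $j\ge1$, define

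$$\tilde V_j=\frac{\hat\Gamma^{-1/2}V_j\hat\Gamma^{-1/2}}{16n_j},\qquad R_0=I,\qquad R_j=(I-\tilde V_j)R_{j-1}.$$

For an active time $t$ in batch $j\ge1$, set

$$w_t^\top=\frac1{16n_j}X_t^\top\hat\Gamma^{-1/2}R_{j-1}\hat\Gamma^{-1/2}.$$

All other weights are zero, and all weights are zero if $\hat\Gamma$ is singular. The weights are predictable.

On the event of Lemma D.1, the spectrum of $\tilde V_j$ lies in $[1/256,1]$. Thus $\|R_j\|\le\gamma^j$ with $\gamma=255/256$, and

$$Q:=\sum_tw_tw_t^\top\preceq\sum_{j\ge1}\frac{\gamma^{2j-2}}{16n_j}\hat\Gamma^{-1}\preceq\frac Cn\Gamma^{-1}\preceq s^2I,\qquad s=\frac{CD}{\sqrt{NT}} .$$

To make $Q\preceq s^2I$ hold surely, set the weights to zero from the first time the running sum would violate it. This preserves predictability and changes nothing on the good event.

The sum over batches telescopes to $\sum_tX_tw_t^\top=I-\hat\Gamma^{1/2}R_J\hat\Gamma^{-1/2}$. On the good event, therefore,

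$$\hat{\boldsymbol A}:=\hat{\boldsymbol A}_0+\sum_t(x_t-\hat{\boldsymbol A}_0X_t)w_t^\top=\boldsymbol A+\sum_t\xi_tw_t^\top+\Delta,\qquad\Delta=(\hat{\boldsymbol A}_0-\boldsymbol A)\hat\Gamma^{1/2}R_J\hat\Gamma^{-1/2}.$$

The in-sample error of least squares is a projection of the noise, so $\|(\hat{\boldsymbol A}_0-\boldsymbol A)\hat\Gamma^{1/2}\|_F^2\le NT$. Also $\|\hat\Gamma^{-1/2}\|\le CD$. Hence $\|\Delta\|_F/s\le CNT\gamma^J$.

Output $\hat{\boldsymbol A}+G(2s^2I-Q)^{1/2}$. Given the data, the added noise has covariance at least $s^2I$. By Fact B.2, deleting $\Delta$ changes the conditional law by at most $CNT\gamma^J\le\delta/2$ on the good event. By Lemma B.1, the matrix $\boldsymbol A+\sum_t\xi_tw_t^\top+G(2s^2I-Q)^{1/2}$ has exactly the law of $\boldsymbol A+\sqrt2\,sZ$. ∎

## E Proof of Theorem 4.4

### E.1 Explosive systems of order two

We may assume $d\ge2N+2$. Take $A_2=I$ and $A_1=Q$, with $Q$ symmetric and orthogonal. Then $\|M_{\boldsymbol A}\|\le2$. The cross terms in the log-likelihood telescope:

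$$\sum_{t=1}^T\|x_t-x_{t-2}-Qx_{t-1}\|^2=\sum_{t=1}^T\big(\|x_t-x_{t-2}\|^2+\|x_{t-1}\|^2\big)-2x_T^\top Qx_{T-1}.$$

Let $X\in\mathbb R^{d\times N}$ collect the states at time $T-1$. The likelihood depends on $Q$ only through $QX$.

Draw the $+1$ eigenspace of $Q$ uniformly among subspaces of dimension $\lfloor d/2\rfloor$, and reveal $QX$ in addition to the data. The posterior is then the prior conditioned on $QX$. That is, the eigenspace is uniform among those that contain the columns of $X+QX$ and are orthogonal to the columns of $X-QX$.

On the orthogonal complement of these $2N$ columns, $Q$ is a uniformly rotated reflection with multiplicities $d_+,d_-\ge\lfloor d/2\rfloor-N$. Its conditional mean there is $\frac{d_+-d_-}{d_++d_-}I$. Its conditional variance in Frobenius norm is

$$\frac{4d_+d_-}{d_++d_-}\ge2\min(d_+,d_-)\ge d-2N-1 .$$

This bounds the Bayes risk from below. ∎

### E.2 Stable systems of order eight

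Let $\alpha=d^{2/3}/T\le1/2$ and $\rho=1-\alpha$. Let $\epsilon>0$ be a small constant, fixed at the end. The constants $C,c$ below do not depend on it. Integrals are over the unit circle with normalized measure.

**The filters.** Define

$$f(z)=1+\frac{\epsilon\alpha z}{1-\rho z},\qquad g(z)=\frac{\epsilon\alpha z^2}{1-\rho^2z^2}\cdot\frac{z^2-\rho^2}{1-\rho^2z^2},\qquad b(z)=f(-1/z)\,g(z).$$

With $\rho'=\rho-\epsilon\alpha$, we have

$$f=\frac{1-\rho'z}{1-\rho z},\qquad b=\frac{\epsilon\alpha z^2(z-\rho)(z+\rho')}{(1-\rho^2z^2)^2}.$$

So $b$ is analytic in the closed disc and $b(0)=0$. On the circle, $b\bar f=f(-1/z)f(1/z)g(z)$ is an *even* function of $z$.

Let $\|\cdot\|_W$ denote the $\ell^1$ norm of the Fourier coefficients, which is submultiplicative. Summing geometric series gives

$$\|f-1\|_W+\|b\|_W\le C\epsilon,\qquad\int|f-1|^2+\int|b|^2\le C\epsilon^2\alpha .\tag{10}$$

Choose $v\in[1,1+C\epsilon^2]$ with $\int\ln(v-|b|^2)=0$. On the circle, $|b|=\epsilon\alpha|z+\rho'|/|(1-\rho z)(1+\rho z)^2|$. By the Fejér–Riesz theorem, $v-|b|^2=|a|^2$ with

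$$a(z)=\frac{n_a(z)}{(1-\rho z)(1+\rho z)^2},$$

where $n_a$ is a real polynomial of degree at most $3$ with no zero in the closed disc. The choice of $v$ lets us take $a(0)=1$. The function $\ln a$ is the positive-frequency part of $\ln(v-|b|^2)$, so $\|a-1\|_W\le C\epsilon^2$. Set

$$H_+(z)=\begin{pmatrix}a(z)&b(z)\\0&f(z)\end{pmatrix},\qquad H_-(z)=H_+(-z).$$

**The systems.** For a unit vector $u\perp e_1$, let $H_{\pm,u}$ act as $H_\pm$ in the basis $(e_1,u)$ and as the identity on its orthogonal complement. Let $q_0(z)=n_a(z)(1-\rho'z)$ and $q(z)=q_0(z)q_0(-z)$. Since $af=q_0/(1-\rho^2z^2)^2$, the matrix $q_0H_+^{-1}$ is a polynomial of degree at most $4$. Hence

$$P_{\pm,u}=q\,H_{\pm,u}^{-1}$$

is a polynomial of degree at most $8$. It equals $I$ at $z=0$ and is invertible on the closed disc, so it defines a strictly stable system.

On the circle, $\alpha^4/4\le|q|\le2^8$, and both $H_\pm$ and its inverse have norm at most $2$. This gives $\|M_{\boldsymbol A}\|\le513$ and $\kappa\le C\alpha^{-4}\le CT^4$.

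To bound the memory, note from the formula for $b$ that $|b|\le C\epsilon$ on $|z|\le1+\alpha/4$. So $a(z)a(1/z)=v-b(z)b(1/z)$ has no zero with $1\le|z|\le1+\alpha/4$, and neither has $q$. It follows that $P^{-1}=H/q$ is bounded by $C\alpha^{-C}$ on $|z|\le1+\alpha/8$. Cauchy's estimate gives $\|L_j\|\le C\alpha^{-C}(1+\alpha/8)^{-j}$, and thus a memory bound $C\alpha^{-1}\ln T$.

**Separation.** Since $q$ is even, $(A_1)_{11}=\pm a'(0)$. Moreover, with $z=e^{i\omega}$,

$$a'(0)=\int\ln\big(v-|g(z)|^2|f(-z)|^2\big)\cos\omega .$$

The function $|f|^2=(1+\rho'^2-2\rho'\cos\omega)/(1+\rho^2-2\rho\cos\omega)$ increases with $\cos\omega$. Pairing $z$ with $-z$ gives

$$a'(0)\ge\frac12\int_{\cos\omega>0}|g|^2\big(|f(z)|^2-|f(-z)|^2\big)\cos\omega ,$$

with a nonnegative integrand. For $|\omega|\le\alpha/10$ we have $|g|\ge\epsilon/3$, $|f(z)|\ge1+8\epsilon/9$ and $|f(-z)|\le1+\epsilon/2$. Therefore

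$$a'(0)\ge c\epsilon^3\alpha .\tag{11}$$

**Indistinguishability.** Draw $u$ uniformly from the unit sphere of $e_1^\perp$. We show that the two signs give nearly the same law.

The known filter $q$ is a bijection of the data and turns them into $H_{\pm,u}\xi$. Let $y\in\mathbb R^T$ be the first coordinate of the filtered data, $X\in\mathbb R^{(d-1)\times T}$ the other coordinates, and $\zeta=X^\top u$. Then $X=u\zeta^\top+(I-uu^\top)G$.

First replace $(y,\zeta)$ by its stationary version. This adds $\mathcal K\mathcal K^\top$ to the covariance, where $\mathcal K$ is a section of the Hankel operator of $H_\pm$. Its rank is bounded because $H_\pm$ is rational of bounded degree, and its norm is at most $\|H_\pm-I\|_\infty\le C\epsilon$. By Fact B.2, the replacement costs $C\epsilon^2$ in total variation.

The stationary spectral density has entries $v$, $b\bar f$ and $|f(\pm z)|^2$. The first two do not depend on the sign. Hence $y\sim\mathcal N(0,vI)$ and $\zeta\mid y\sim\mathcal N(\mu,I+\Theta_\pm)$, with the same $\mu=\mu(y)$ for both signs. Explicitly, if $\mathcal T(\cdot)$ denotes the $T\times T$ Toeplitz matrix of a symbol,

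$$\mu=\mathcal T(\bar bf)\,y/v,\qquad\Theta_\pm=\mathcal T(|f(\pm z)|^2-1)-\mathcal T(\bar bf)\mathcal T(\bar bf)^\top/v .$$

Let $n=T\alpha=d^{2/3}$. By (10),

$$\|\Theta_\pm\|\le C\epsilon,\qquad\|\Theta_\pm\|_F^2\le C\epsilon^2n,\qquad\mathbb E\|\mu\|^2\le C\epsilon^2n .$$

At a further cost $C\epsilon^2$, we may fix $y$ with $\|\mu\|^2\le n$. Write $\mu=\|\mu\|\hat\mu$ with $\hat\mu$ a unit vector. Replace $\Theta_\pm$ by its compression $\Theta$ to $\hat\mu^\perp$. This is a change of rank at most two, and it costs $C\epsilon$ by Fact B.2.

Given $u$, the vector $w=X\hat\mu$ now has law $\mathcal N(\|\mu\|u,I)$. The remaining part $X'$ of $X$ is independent of $w$, and is centered Gaussian with covariance $I+uu^\top\otimes\Theta$.

Reveal also $\beta=\langle u,w\rangle/\|w\|$. The law of $(w,\beta)$ does not depend on the sign. With probability $1-o(1)$ as $d\to\infty$, we have $|\langle u,w\rangle|\le2\sqrt n$ and $\|w\|^2\ge d/2$, so that $\beta^2\le8n/d$. Given $(w,\beta)$,

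$$u=\beta\,w/\|w\|+\sqrt{1-\beta^2}\,u_\perp ,$$

where $u_\perp$ is uniform on the unit sphere of a space of dimension $d-2$.

Let $u,u'$ be two independent draws from this conditional law. The $\chi^2$ divergence of $X'$ from a standard Gaussian matrix satisfies

$$1+\chi^2=\mathbb E\det\big(I-\langle u,u'\rangle^2\Theta^2\big)^{-1/2}\le\mathbb E\exp\big(\langle u,u'\rangle^2\|\Theta\|_F^2\big).$$

We have $\langle u,u'\rangle^2\le2\beta^4+2\langle u_\perp,u'_\perp\rangle^2$. The even moments of $\langle u_\perp,u_\perp'\rangle$ are at most those of $\mathcal N(0,1/(d-2))$. Since $n^3=d^2$,

$$1+\chi^2\le\exp\big(C\epsilon^2n^3/d^2\big)\,\big(1-C\epsilon^2n/d\big)^{-1/2}\le1+C\epsilon^2 .$$

Under either sign, the data are thus within $C\epsilon+o(1)$ of the same law. For small $\epsilon$ and large $d$, the two mixtures are within $1/3$ of each other in total variation.

Any estimator that errs by less than $a'(0)$ identifies the sign. So every estimator errs by at least $a'(0)$ with probability at least $1/3$ under one of the mixtures, and hence under one of the systems. By (11), this proves the theorem. ∎
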